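# Margin Bounds by Counting Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor, Bartlett, Williamson and Anthony bounded the generalization error of a large margin classifier in terms of the fat-shattering dimension at the scale of the observed margin. We give a short, self-contained proof of their theorem. If a poor classifier is likely to fit the sample with a large margin, then on average the sample admits many dichotomies with a gap, and Sauer's lemma limits their number. The proof uses no second sample, permutation argument or covering numbers. It also strengthens the theorem: one logarithmic factor and the continuity hypothesis disappear, and the scale improves from $\gamma/8$ to the best possible $\gamma/2$. We deduce the bound for large margin hyperplanes, and close with a shortened proof of the same authors' luckiness theorem.

**Keywords:** Large Margin, Fat-Shattering Dimension, Sauer's Lemma, Partial Concepts, Structural Risk Minimization, Luckiness.

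## 1 Introduction

A classifier obtained by thresholding a real-valued function can generalize well even when the thresholded class has infinite VC dimension, provided the function stays far from the threshold on the training data. Shawe-Taylor, Bartlett, Williamson and Anthony [17, Theorem 3.9] made this precise. They showed that with probability at least $1-\delta$, a function that classifies $m$ random examples correctly with margin $\gamma$ has error at most

$$\frac{2}{m}\left(k\log\frac{8em}{k}\,\log(32m)+\log\frac{8m}{\delta}\right),\tag{1}$$

where $k$ bounds the fat-shattering dimension of the class at scale $\gamma/8$. The margin is read from the data, so this justifies structural risk minimization over a hierarchy that is not fixed in advance. We take it to be the main theorem of [17], and our purpose is to prove it more simply.

The original proof passes to a double sample, folds and clips the functions, replaces them by an $\ell^\infty$ cover, and randomizes over swapping permutations. Its hardest ingredient, the bound on the size of the cover, is quoted from Alon *et al.* [2]. The textbook treatment [6] follows the same plan.

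A more recent route treats a function as undefined inside the margin. Such *partial concepts* appear in Bartlett and Long [7] and were studied systematically by Alon, Hanneke, Holzman and Moran [3]. They showed that a partial class of VC dimension $k$ on $n$ points can be completed to a class of $n^{O(k\log n)}$ total concepts. This result can replace the covering bound, although the double sample and the squared logarithm remain. It has led to covering and uniform convergence bounds at the optimal scale [1, 4].

Two lines of work are closest to ours. The first extends the $\epsilon$-net theorem of Haussler and Welzl [14] to partial concepts. Anderson [5] did this by adapting the classical proof. The version of Bourneuf, Charbit and Thomassé [10] already has a single logarithm, so we claim no priority for that order of growth. (We know their theorem from the account in [4], and have not compared its proof with ours.)

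The second is the sharp analysis of the support vector machine by Hanneke and Kontorovich [13]. They adjoin $\ell$ extra points to the sample, and express the $\ell$th moment of the error through the number of $\ell$-sets that are entirely misclassified when the other points are fitted with a margin. They bound this number by a geometric entropy argument. We count configurations of the same kind. The general device of comparing the probability that a configuration appears with the total number of configurations is familiar from Clarkson and Shor [11].

Our contribution is Lemma 2.2 and its use. It counts configurations of all sizes at once, on the training sample itself, so that the binomial theorem does all the probabilistic work. There is no auxiliary sample size to tune, no concentration inequality, and no cover or completion to construct. The only other ingredient is the ordinary Sauer lemma, whose proof we include.

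Section 2 proves the two lemmas and Section 3 the margin theorem. Section 4 applies it to hyperplanes. Section 5, which is independent of the others, treats the luckiness theorem of [17].

Logarithms are to base 2, and $0<\delta<1$. As in [17], the events under discussion are assumed to be measurable.

## 2 Counting Dichotomies

We work with functions taking the values $0$, $1$ and $*$. In the application these will mean "correct with a large margin", "wrong" and "neither".

**Definition 2.1** *Let $G$ be a set of functions from $Z$ to $\{0,1,*\}$. The set of* dichotomies *of $\boldsymbol z\in Z^m$ is*

$$G(\boldsymbol z)=\{(g(z_1),\dots,g(z_m)):g\in G\}\cap\{0,1\}^m .$$

Vectors containing a $*$ are simply discarded.

**Lemma 2.2** *Let $\mu$ be a probability measure on $Z$, let $\epsilon\ge0$, and suppose that $\mu\{g=1\}\ge\epsilon$ for every $g\in G$. Then for $\boldsymbol z$ drawn from $\mu^m$,*

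$$\Pr\{(0,\dots,0)\in G(\boldsymbol z)\}\le\frac{E|G(\boldsymbol z)|}{(1+\epsilon)^m}.$$

**Proof:** Call the left-hand side $q$, and fix $b\in\{0,1\}^m$ with $j$ ones. Draw first the $m-j$ points $z_i$ with $b_i=0$. With probability at least $q$ some $g\in G$ vanishes on all of them, since having fewer than $m$ points only makes this easier. Given these points, fix such a $g$. The other $j$ points are independent of them, so $g$ equals $1$ on all $j$ with probability at least $\epsilon^j$. Hence $\Pr\{b\in G(\boldsymbol z)\}\ge q\epsilon^j$, and summing over $b$ gives

$$E|G(\boldsymbol z)|\ \ge\ q\sum_{j=0}^m\binom mj\epsilon^j\ =\ q(1+\epsilon)^m.\qquad∎$$

The conditioning here is just Fubini's theorem, so the choice of $g$ need not be measurable.

Since $G(\boldsymbol z)$ is an ordinary set of binary vectors, Sauer's lemma applies to it unchanged (compare [9]). Say that $V\subseteq\{0,1\}^m$ *shatters* $I\subseteq\{1,\dots,m\}$ if its projection onto the coordinates in $I$ is all of $\{0,1\}^I$. Write $\Phi_k(m)=\sum_{i=0}^k\binom mi$. We recall the standard inductive proof of the lemma, in the form due to Pajor [15].

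**Lemma 2.3 (Sauer [16])** *Every $V\subseteq\{0,1\}^m$ shatters at least $|V|$ sets. In particular, if it shatters no set of more than $k$ elements, then $|V|\le\Phi_k(m)$.*

**Proof:** The case $m=0$ is trivial. For $m\ge1$, split $V$ according to the last coordinate and delete that coordinate, obtaining $V_0,V_1\subseteq\{0,1\}^{m-1}$. If either shatters $I$, then so does $V$. If both do, then $V$ also shatters $I\cup\{m\}$. By induction $V$ shatters at least $|V_0|+|V_1|=|V|$ sets. ∎

## 3 Generalization from a Large Margin

**Definition 3.1** *A class $\mathcal F$ of real-valued functions on $X$* $\gamma$-shatters *the points $x_1,\dots,x_d$, where $\gamma>0$, if there are levels $r_1,\dots,r_d$ such that for each $s\in\{-1,1\}^d$ some $f\in\mathcal F$ has $s_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The* fat-shattering dimension *$\mathrm{fat}_{\mathcal F}(\gamma)$ is the supremum of such $d$.*

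Shattered points are necessarily distinct: if $x_i=x_j$ with $i\ne j$ and $r_i\ge r_j$, then no function realizes $s_i=1$, $s_j=-1$. Note also that $\mathrm{fat}_{\mathcal F}$ is nonincreasing.

Fix a threshold $\theta$ and a probability measure $\mu$ on $Z=X\times\{0,1\}$. This includes the case of labels given by a target function. The classifier $T_\theta(f)$ predicts $1$ exactly when $f(x)>\theta$. Define the margin of $f$ on an example, and the error of $f$, by

$$\rho_f(x,y)=(2y-1)(f(x)-\theta),\qquad \mathrm{er}(f)=\mu\{\rho_f\le0\}.$$

Ties count as errors, so $\mathrm{er}(f)$ is at least the misclassification probability of $T_\theta(f)$.

**Theorem 3.2** *With probability at least $1-\delta$ over $\boldsymbol z$ drawn from $\mu^m$, the following holds for all $f\in\mathcal F$, all $\gamma>0$ and all integers $k\ge\mathrm{fat}_{\mathcal F}(\gamma/2)$. If $\rho_f(z_i)\ge\gamma$ for $i=1,\dots,m$, then*

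$$\mathrm{er}(f)\le\epsilon_k:=\frac1m\left(\log\Phi_k(m)+\log\frac m\delta\right).$$

**Proof:** The bound can fail only when $\epsilon_k<1$, which forces $k\in\{0,\dots,m-1\}$. Fix such a $k$. It suffices to show that the bound fails for this $k$ with probability at most $\delta/m$.

For each pair $(f,\gamma)$ with $\mathrm{er}(f)>\epsilon_k$ and $\mathrm{fat}_{\mathcal F}(\gamma/2)\le k$, put into $G$ the function

$$g_{f,\gamma}(z)=\begin{cases}0&\text{if }\rho_f(z)\ge\gamma,\\ 1&\text{if }\rho_f(z)\le0,\\ *&\text{otherwise.}\end{cases}$$

Then $\mu\{g=1\}>\epsilon_k$ for every $g\in G$, and failure is exactly the event $(0,\dots,0)\in G(\boldsymbol z)$.

Write $z_i=(x_i,y_i)$, and suppose that $G(\boldsymbol z)$ shatters $I$. Choose one pair $(f,\gamma)$ for each of the $2^{|I|}$ patterns on $I$, and let $\gamma_0$ be the smallest $\gamma$ chosen. The chosen functions realize every combination of the alternatives $\rho_f(z_i)\ge\gamma_0$ and $\rho_f(z_i)\le0$ for $i\in I$. These two alternatives place $f(x_i)$ on opposite sides of

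$$r_i=\theta+(2y_i-1)\gamma_0/2,$$

at distance at least $\gamma_0/2$. Therefore $|I|\le\mathrm{fat}_{\mathcal F}(\gamma_0/2)\le k$.

By Lemma 2.3, $|G(\boldsymbol z)|\le\Phi_k(m)$ for every $\boldsymbol z$. Since $1+\epsilon\ge2^\epsilon$ for $0\le\epsilon\le1$, Lemma 2.2 bounds the probability of failure by $\Phi_k(m)2^{-m\epsilon_k}=\delta/m$. ∎

It remains to compare this with (1). Two conventions are implicit in that formula. The margin must be positive, since the dimension is defined only at positive scales. Also $k$ cannot be arbitrarily large, since (1) eventually becomes negative. The proof in [17] considers $1\le k\le2m$. We allow $0\le k\le8m$, reading $k\log(8em/k)$ as $0$ when $k=0$.

**Corollary 3.3 ([17, Theorem 3.9])** *Let $\mathrm{afat}$ be any integer-valued upper bound on $\mathrm{fat}_{\mathcal F}$. With probability at least $1-\delta$, the following holds for every $f\in\mathcal F$. If $T_\theta(f)$ classifies all $m$ examples correctly, $\gamma=\min_i|f(x_i)-\theta|>0$, and $k=\mathrm{afat}(\gamma/8)\le8m$, then the misclassification probability of $T_\theta(f)$ is at most*

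$$\frac1m\left(k\log\frac{8em}{k}+\log\frac m\delta\right),$$

*and hence at most (1).*

**Proof:** Theorem 3.2 applies, because $k\ge\mathrm{fat}_{\mathcal F}(\gamma/8)\ge\mathrm{fat}_{\mathcal F}(\gamma/2)$. We need only check that

$$\log\Phi_k(m)\le k\log(8em/k)\qquad(0\le k\le8m).\tag{2}$$

For $k=0$ both sides vanish. For $1\le k\le m$ we have $(k/m)^k\Phi_k(m)\le(1+k/m)^m\le e^k$, so $\Phi_k(m)\le(em/k)^k$. For $m<k\le8m$ the left side of (2) is $m$ and the right side exceeds $k$. ∎

The right continuity of $\mathrm{afat}$ assumed in [17] is not needed, because $\gamma_0$ above is a minimum over a finite set.

The scale $\gamma/2$ in Theorem 3.2 cannot be replaced by $c\gamma$ for any $c>1/2$. To see this, take $0<\beta<(2c-1)\gamma$, and let $\mathcal F$ consist of all functions from an $n$-point set to $\{\theta-\gamma,\theta+\beta\}$. Then $\mathrm{fat}_{\mathcal F}(c\gamma)=0$. Let the inputs be uniform and all labels $0$. The function equal to $\theta-\gamma$ exactly on the sample has margin $\gamma$ and error at least $1-m/n$, which tends to $1$ as $n$ grows.

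## 4 Application to Hyperplanes

Let $X$ be a ball of radius $R$ in a Euclidean space of any dimension, take $\theta=0$, and let

$$\mathcal F=\{x\mapsto\langle w,x\rangle+c:\ \|w\|=1,\ c\in\mathbb R\}.$$

We bound the fat-shattering dimension by the random sign argument of Gurvits [12] and of Bartlett and Shawe-Taylor [8], pairing the points to cancel the offset $c$.

**Lemma 4.1** $\mathrm{fat}_{\mathcal F}(\gamma)\le2R^2/\gamma^2+1$.

**Proof:** Suppose that $2d$ points $u_1,v_1,\dots,u_d,v_d$ are $\gamma$-shattered, with levels $r_i$ at $u_i$ and $r_i'$ at $v_i$. For $s\in\{-1,1\}^d$, take a function realizing the signs $s_i$ at $u_i$ and $-s_i$ at $v_i$. Adding the $2d$ inequalities and using $\|w\|=1$ gives

$$2d\gamma\le\Big\|\sum_i s_i(u_i-v_i)\Big\|-\sum_i s_i(r_i-r_i').$$

Now average over $s$. The last sum has mean zero, and the norm has mean at most $(\sum_i\|u_i-v_i\|^2)^{1/2}\le2R\sqrt d$. Thus $d\le R^2/\gamma^2$. ∎

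Theorem 3.2 immediately gives the following.

**Theorem 4.2** *With probability at least $1-\delta$, for every $\gamma>0$, every hyperplane that classifies the $m$ examples correctly and lies at distance at least $\gamma$ from each of them has error at most*

$$\frac1m\left(\log\Phi_k(m)+\log\frac m\delta\right),\qquad k=\lfloor8R^2/\gamma^2\rfloor+1 .$$

This contains Theorem 4.5 of [17], which asserts (1) with $k'=\lfloor577R^2/\gamma^2\rfloor$ in place of $k$. If $1\le k'\le8m$, then $k\le k'$ and (2) applies. If $k'=0$, then $k=1$ and our bound is $\frac1m\log(m(m+1)/\delta)\le\frac2m\log(8m/\delta)$.

## 5 Luckiness

The other general result of [17] concerns luckiness functions. Its hypothesis is itself a statement about a double sample, so here we keep the outline of the original proof. Counting error sets replaces its analysis of equivalence classes of permutations.

Let $H$ be a class of $\{0,1\}$-valued functions on $X$. A *luckiness function* assigns a real number $L(\boldsymbol x,h)$ to each finite sample $\boldsymbol x$ and each $h\in H$. We take it to be independent of the order of the sample, as the permutation argument in [17] tacitly does. The *level* $\ell(\boldsymbol x,h)$ is the number of distinct vectors $g(\boldsymbol x)$ with $g\in H$ and $L(\boldsymbol x,g)\ge L(\boldsymbol x,h)$.

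**Definition 5.1 ([17])** *$L$ is* probably smooth *with respect to nonnegative functions $\eta$ and $\phi$ if, for every target $t\in H$, distribution $P$, $m$ and $\delta$, the following holds with probability at least $1-\delta$ over $\boldsymbol{xy}$ drawn from $P^{2m}$. For each $h\in H$ agreeing with $t$ on the first half $\boldsymbol x$, one can delete at most $2m\,\eta(m,L(\boldsymbol x,h),\delta)$ points of $\boldsymbol{xy}$ so that $h$ has level at most $\phi(m,L(\boldsymbol x,h),\delta)$ on the rest.*

**Theorem 5.2 ([17, Theorem 5.5])** *Let $L$ be probably smooth, $t\in H$ and $\delta<1/2$. Let $p_1,\dots,p_{2m}$ be positive with sum $1$, and put $\delta_i=p_i\delta/4$. With probability at least $1-\delta$ over $\boldsymbol x$ drawn from $P^m$, for every $i$ and every $h\in H$ that agrees with $t$ on $\boldsymbol x$ and has $\phi(m,L(\boldsymbol x,h),\delta_i)\le2^{i+1}$,*

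$$P\{h\ne t\}\le\frac2m\left(i+1+\log\frac1{\delta_i}\right)+4\eta(m,L(\boldsymbol x,h),\delta_i)\log(4m).$$

The statement in [17] prints $\delta$ as the last argument of $\phi$. Its proof invokes smoothness at confidence $\delta_i$, which requires the form given here.

**Proof:** Fix $i$, and put $N=2^{i+1}$ and $a=\log(N/\delta_i)\ge5$. Given a double sample, call a pair $(D,S)$ of disjoint subsets of $\{1,\dots,2m\}$ *present* if, once the points indexed by $D$ are deleted, some $h$ of level at most $N$ errs on exactly those remaining points indexed by $S$. Each $D$ belongs to at most $N$ present pairs. Indeed, choose one $h$ for each $S$; the level of the least lucky of them counts them all.

By symmetry, the probability that $(D,S)$ is present depends only on $|D|$ and $|S|$. Among pairs of given sizes, the fraction with $S$ in the second half is $\binom m{|S|}/\binom{2m}{|S|}\le2^{-|S|}$. Call a present pair *bad* if $S$ lies in the second half and $|S|\ge a+\frac32+|D|\log(2m)$. The expected number of bad pairs is then at most

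$$\sum_{d=0}^{2m}N\binom{2m}d\,2^{-a-3/2}(2m)^{-d}=2^{-3/2}\delta_i\left(1+\frac1{2m}\right)^{2m}\le\delta_i .$$

Let $q_i$ be the probability that the theorem fails for this $i$. Given an $\boldsymbol x$ on which it fails, fix an offending $h$ and put $r=2m\,\eta(m,L(\boldsymbol x,h),\delta_i)$. The number of errors of $h$ on $\boldsymbol y$ has mean $M>2a+2r\log(4m)\ge10$ and variance at most $M$. By the one-sided Chebyshev inequality, with probability at least $1/2$ this number is at least

$$M-\sqrt M\ \ge\ \tfrac12M+\tfrac32\ \ge\ a+\tfrac32+r\log(2m)+r .$$

In that case deleting at most $r$ points yields a bad pair, unless the exceptional event of Definition 5.1 at confidence $\delta_i$ occurs. Hence $q_i/2\le\delta_i+\delta_i$, that is, $q_i\le p_i\delta$. Summing over $i$ completes the proof. ∎

## 6 Conclusions

The margin theorem follows from two estimates of the expected number of dichotomies of the training sample. Independence bounds it below by $(1+\epsilon)^m$ times the probability of failure, and Sauer's lemma bounds it above by $\Phi_k(m)$.

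A proof by covering must represent every function on the sample, including those with values inside the margin. That requirement is the source of both the combinatorial difficulty and the second logarithm in (1). Lemma 2.2 shows that these functions need not be counted.

## References

[1] Shashaank Aiyer, Yishay Mansour, Shay Moran, Han Shao and Tom Waknine, "Scale-Sensitive Shattering: Learnability and Evaluability at Optimal Scale," arXiv:2605.13684 (2026).

[2] Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi and David Haussler, "Scale-sensitive Dimensions, Uniform Convergence, and Learnability," *Journal of the ACM*, **44**, 615–631 (1997).

[3] Noga Alon, Steve Hanneke, Ron Holzman and Shay Moran, "A Theory of PAC Learnability of Partial Concept Classes," arXiv:2107.08444 (2021).

[4] Noga Alon, Steve Hanneke, Shay Moran and Tom Waknine, "Uniform Convergence at Optimal Rate and Scale," arXiv:2610.24336 (2026).

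[5] Aaron Anderson, "NIP and Distal Metric Structures," arXiv:2310.04393 (2023).

[6] Martin Anthony and Peter L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[7] Peter L. Bartlett and Philip M. Long, "Prediction, Learning, Uniform Convergence, and Scale-Sensitive Dimensions," *Journal of Computer and System Sciences*, **56**, 174–190 (1998).

[8] Peter L. Bartlett and John Shawe-Taylor, "Generalization Performance of Support Vector Machines and Other Pattern Classifiers," in *Advances in Kernel Methods: Support Vector Learning*, MIT Press, 1999.

[9] Itaï Ben Yaacov, "Continuous and Random Vapnik-Chervonenkis Classes," arXiv:0802.0068 (2008).

[10] Romain Bourneuf, Pierre Charbit and Stéphan Thomassé, "A Dense Neighborhood Lemma: Applications of Partial Concept Classes to Domination and Chromatic Number," preprint (2025).

[11] Kenneth L. Clarkson and Peter W. Shor, "Applications of Random Sampling in Computational Geometry, II," *Discrete and Computational Geometry*, **4**, 387–421 (1989).

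[12] Leonid Gurvits, "A Note on a Scale-Sensitive Dimension of Linear Bounded Functionals in Banach Spaces," in *Algorithmic Learning Theory*, Springer, 1997.

[13] Steve Hanneke and Aryeh Kontorovich, "Sharp Margin-Based Generalization Bounds for Realizable SVM," arXiv:2609.17845 (2026).

[14] David Haussler and Emo Welzl, "$\epsilon$-Nets and Simplex Range Queries," *Discrete and Computational Geometry*, **2**, 127–151 (1987).

[15] Alain Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[16] Norbert Sauer, "On the Density of Families of Sets," *Journal of Combinatorial Theory, Series A*, **13**, 145–147 (1972).

[17] John Shawe-Taylor, Peter L. Bartlett, Robert C. Williamson and Martin Anthony, "Structural Risk Minimization over Data-Dependent Hierarchies," *IEEE Transactions on Information Theory*, **44**, 1926–1940 (1998). Theorem numbers refer to the manuscript of November 28, 1997.
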